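\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}} \newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}} \newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}} \newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}} \newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}} \newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}} \newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ocal}{\mathcal{O}} \newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}} \newcommand{\Hcal}{\mathcal{H}}
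\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\norm}[1]{\|#1\|} \newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\defect}{def}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator*{\avg}{avg}

\title{Learning Deep Networks of Any Width with Polynomial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a layer-by-layer algorithm that trains a polynomial network from
random examples, and predicts almost as well as the best deep neural network
with smooth activations and bounded spectral norms. The inputs are Gaussian
in $\reals^d$ with a randomly perturbed mean, and the labels follow an
arbitrary rule fixed before the perturbation. The running time is
$C\cdot d^{\Ocal(1)}$, with an absolute constant in the exponent. The factor
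$C$ is very large. It depends on the depth, the norm and smoothness bounds,
the size of the perturbation and the accuracy, but not on the dimension or the
width. The result extends to ReLU networks with randomly perturbed biases.
Earlier general guarantees for deep networks on Gaussian inputs were
exponential in the width, or had an exponent of $d$ that grows with the
accuracy. Such growth is unavoidable for kernel methods and, without the
perturbation, for all statistical query algorithms.
\end{abstract}

\section{Introduction}

Is there an efficient algorithm that provably learns what a deep network can
represent? Livni, Shalev-Shwartz and Shamir \cite{LSS13} approached this
question with their Basis Learner. It builds a polynomial network one degree
at a time, multiplying existing features by linear functions and keeping a
limited number of the products. They proved that the training error decreases
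to zero. They did not show that a network of limited width, built in this way,
competes with a good deep network. Their subsequent work \cite{LSS14} gave
guarantees of this kind for polynomial networks of degree two and three.

For deeper networks, the general guarantees we know have one of two costs. The
first is an exponent that depends on the accuracy $\epsilon$. Regression on all
polynomials of degree $\Delta(\epsilon)$ takes time $d^{\Theta(\Delta(\epsilon))}$,
and the approximation scheme for random networks in \cite{DSV23} is of this
type. The second is exponential dependence on the width. Chen, Klivans and Meka
\cite{CKM21} learn deep ReLU networks from noiseless Gaussian examples in time
polynomial in $d$ and exponential in the number of neurons. Diakonikolas et al.\
\cite{DKKTZ} obtain a similar bound with arbitrary labels, using queries. Both
rely on the network depending on few directions of the input, which fails
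already for width $d$. Other results treat particular families of hierarchical
targets \cite{AZL23,Dan26,TDPK26}.

To avoid both costs with arbitrary labels, something in the model must change.
Under the standard Gaussian, statistical query algorithms need complexity
$d^{\mathrm{poly}(1/\epsilon)}$ to compete with a single ReLU \cite{DKPZ21}. We
therefore use smoothed analysis, and add a small independent Gaussian to each
coordinate of the mean of the input distribution. Kalai, Samorodnitsky and Teng
\cite{KST09} used the analogous model on the cube to learn decision trees and
DNFs. Cornacchia, Mikulincer and Mossel \cite{CMM25} studied the Gaussian
version for functions of one direction, and left functions of several
directions open.

We show that in this model both costs disappear, at every fixed depth. Our
algorithm, the \emph{Tangent Learner}, has the following guarantees
(Theorem~\ref{thm:main}):
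\begin{itemize}
\item From random examples alone, it finds a polynomial network whose
  prediction error is within $\epsilon$ of that of the best depth-$L$ network
  with smooth activations and spectral norms at most $W$.
\item The competing network may have any width, any biases, and any weights
  within the norm bound. No rank, separation or genericity condition is
  needed, and the labels need not come from a network.
\item It runs in time $C\cdot d^{\Ocal(1)}$. The exponent does not depend on
  $L$, $W$, $\epsilon$ or the size of the perturbation, and $C$ does not depend
  on $d$ or on the width.
\item It also competes with ReLU networks whose biases are randomly perturbed.
\end{itemize}
The class includes fully connected $\tanh$ networks of width $d$ with arbitrary
orthogonal weight matrices. Such networks can depend nonlinearly on every
direction of the input. The constant $C$ is far too large for practical use, so
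this is a result about computational complexity.

The proof rests on two facts. First, the Hermite coefficient tensors of a deep
network are close to sums of tree tensors of rank proportional to $d$, whatever
the width. Second, the coefficient tensor of order $j+1$ is the derivative, with
respect to the mean, of the tensor of order $j$. At a random mean, its useful
part therefore lies near the tangent space of a low-rank fit to the tensor of
order $j$. This space has small dimension, so we can search it by linear
regression. The main work is to make the second fact stable without losing any
factor of $d$, since such a loss would recur at every degree.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:alg} describes the
algorithm and shows that it competes with sums of tree tensors.
Section~\ref{sec:deep} shows that deep networks have this form, and derives the
main theorem. Section~\ref{sec:kernel} compares with kernel methods, and
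Section~\ref{sec:lim} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Vectors are written in bold. The norm $\norm{\cdot}$ is Euclidean, also for
matrices and tensors, while $\norm{\cdot}_\op$ and $\norm{\cdot}_*$ are the
spectral and nuclear norms. For a random variable $A$, let
$\rms A=(\E A^2)^{1/2}$ and $A_+=\max\{A,0\}$. Constants in $\Ocal(\cdot)$ are
absolute. Running time counts operations on real numbers. We allow Gaussian
sampling, and charge polynomial time for an eigendecomposition. A
\emph{polynomial network} is a circuit whose nodes compute affine functions or
products of two inputs.

\paragraph{The learning model.}
An adversary fixes a vector $\bmu_0\in\reals^d$ and a \emph{label rule}, namely
a conditional distribution of $y\in\reals$ given $\bx\in\reals^d$. Then
$\bmu\sim N(\bmu_0,\sigma^2I)$ is drawn once, where $\sigma\in(0,1]$. The
learner receives $\bmu$ and independent examples $(\bx,y)$ with
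$\bx\sim N(\bmu,I)$. The error of a predictor $f$ is
\[
\err_{\bmu}(f)=\left(\E\left[(f(\bx)-y)^2\mid\bmu\right]\right)^{1/2}.
\]
The algorithm uses only $\bx-\bmu$ and $y$, so we take $\bmu_0=0$ in its analysis.

For $W,c\ge1$, let $\Fcal(L,W,c)$ be the class of networks
\begin{equation}\label{eq:net}
\bn^0=\bx,\qquad \bn^l=\phi_l(W_l\bn^{l-1}+\bb_l)\quad(l=1,\ldots,L),\qquad
f(\bx)=\inner{\ba,\bn^L}+b,
\end{equation}
with $\norm{W_l}_\op\le W$ and $\norm{\ba}\le W$. Widths and biases are
unrestricted. Each $\phi_l$ acts coordinatewise, and each neuron may have its
own activation $\phi$, subject to $|\phi^{(k)}|\le k!\,c^k$ for all $k\ge1$. By
Cauchy's estimate, this holds with an absolute $c$ for $\tanh$, the logistic
function, softplus, GELU and the sine.

\paragraph{Hermite tensors.}
For a finite set $S$ of modes, let $\Hcal_S=(\reals^d)^{\otimes S}$. We identify
a tensor with its multilinear form, and write $T[\bnu]$ for the contraction of
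the last mode of $T$ with $\bnu$. With $\bz,\bw$ independent standard Gaussian
vectors, put $\He_j(\bz)=\E_{\bw}(\bz+\mathrm{i}\bw)^{\otimes j}$ and
\[
T_j^f(\bmu)=\E[f(\bmu+\bz)\He_j(\bz)]/\sqrt{j!}\,.
\]
These tensors are symmetric. We have
$f(\bmu+\bz)=\sum_j\inner{T^f_j,\He_j(\bz)}/\sqrt{j!}$ in $L^2$, and
$\E f(\bmu+\bz)^2=\sum_j\norm{T_j^f}^2$. For bounded or Lipschitz $f$,
differentiating the Gaussian density gives
\begin{equation}\label{eq:deriv}
T_j^f(\bmu)=\nabla_{\bmu}^j\,\E f(\bmu+\bz)/\sqrt{j!}\,.
\end{equation}
We also use the standard Gaussian inequalities \cite{BGL14}: Poincar\'e's,
$\mathrm{Var}(q)\le\E\norm{\nabla q}^2$; the logarithmic Sobolev inequality,
$\mathrm{Ent}(q^2)\le2\E\norm{\nabla q}^2$; and hypercontractivity,
$(\E q^8)^{1/8}\le7^{j/2}\rms q$ for polynomials of degree $j$.

\paragraph{Tree tensors.}
A \emph{tree} $\pi$ on a finite set is the family of subsets, called nodes,
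obtained by splitting the set in two repeatedly until only singletons remain.
The whole set is the root. Throughout, $\Delta$ bounds the order of our tensors.
For $j\le\Delta$ there are at most $N:=(2\Delta)^\Delta$ trees on
$[j]=\{1,\ldots,j\}$, each with fewer than $2\Delta$ nodes.

Let $X_{(S)}$ be the matrix of a tensor $X$ with rows indexed by the modes in
$S$ and columns by those in $S^c$. The \emph{$\pi$-rank} of $X$ is
$\max_{S\in\pi}\mathrm{rank}\,X_{(S)}$. It is subadditive. A tensor of
$\pi$-rank $r$ has a hierarchical Tucker representation \cite{HK09,Gra10}: each
leaf holds at most $r$ vectors, and each other node holds at most $r$ linear
combinations of products of tensors held by its two children. This is a
polynomial network of size $(jdr)^{\Ocal(1)}$ that computes $X$. For tensors
represented on the same tree, one can compute linear combinations, inner
products, and bases of the row and column spaces of $X_{(S)}$, $S\in\pi$, in
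time $(jdr)^{\Ocal(1)}$.

A \emph{forest} of order $j$ is a tuple $X=(X_\pi)$ of tensors of order $j$, one
for each tree on $[j]$. Let $\Ccal_r$ be the set of forests in which each
$X_\pi$ has $\pi$-rank at most $r$. We write $\norm{X}^2=\sum_\pi\norm{X_\pi}^2$
and $\bar X=\sum_\pi X_\pi$, so that $\norm{\bar X}\le\sqrt N\norm{X}$. We
measure errors in the weak norm
\[
\norm{R}_{[r]}=\sup\{\inner{R,Y}:\norm{Y}\le1,\ Y\text{ has $\pi$-rank at most $r$ for some }\pi\}\le\norm{R}.
\]
For $X\in\Ccal_r$ we have $|\inner{R,\bar X}|\le\sqrt N\norm{R}_{[r]}\norm{X}$.

\section{The Tangent Learner: Algorithm and Analysis}\label{sec:alg}

We first describe the algorithm in terms of two subroutines, then analyze it,
and finally implement the subroutines. In this section $|y|\le1$. We write
$F(\bx)=\E[y\mid\bx]$ and $T_j=T_j^F(\bmu)$, so $\norm{T_j}\le1$. Nothing else
is assumed about $F$. The goal is to compete with the following functions.

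\begin{definition}\label{def:simple}
A function $f\in L^2(N(\bmu,I))$ is \emph{$(\Delta,r,B,\epsilon)$-simple at
$\bmu$} if there are forests $X^{*j}\in\Ccal_r$ of orders $j=1,\ldots,\Delta$,
with $\norm{X^{*j}}\le B$, such that
\[
\sum_{j=1}^\Delta\norm{T_j^f(\bmu)-\bar X^{*j}}^2+\sum_{j>\Delta}\norm{T_j^f(\bmu)}^2\le\epsilon^2 .
\]
\end{definition}

\subsection{Generic Algorithm}

Fix integers $\Delta,r\ge1$, a bound $B\ge1$ and $\epsilon\in(0,1)$. Errors grow
from one degree to the next, so we work to higher accuracy at lower degrees. Set
\[
u_\Delta=\frac{\sigma\epsilon}{200N\Delta^2B},\qquad u_{j-1}=u_j^{130},\qquad
\lambda_j=u_j^4\quad(j=\Delta,\ldots,1),\qquad n=\lceil1/u_0\rceil .
\]

\subsubsection{Constructing the First Layer}

Let $\hat T_0$ and $\hat T_1$ be the empirical means of $y$ and $y(\bx-\bmu)$ over
$dn^2$ examples, with $\hat T_1$ projected onto the unit ball. Then
$\rms\norm{\hat T_j-T_j}\le u_0$ for $j=0,1$.

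\subsubsection{Constructing the Next Layer}

Given an estimate $\hat T_j$, we first \emph{prune} it to a forest $X$ of low
rank, by approximately minimizing
\[
J(T,X)=\norm{T-\bar X}^2+\lambda\norm{X}^2
\]
with $T=\hat T_j$ and $\lambda=\lambda_j$. We then \emph{grow} from this forest a
set of candidate features of degree $j+1$.

To define the candidates, consider first a single tensor $X$ of order $j$. For
$\emptyset\ne S\subseteq[j]$, let $P_S=P_S(X)$ project the modes in $S$
orthogonally onto the column space of $X_{(S)}$, leaving the other modes alone.
Put $P_\emptyset=I$. Then $P_SX=X$. Projections on disjoint sets of modes
commute. If $S\subseteq S'$ then $P_{S'}\le P_S$, because every column of
$X_{(S')}$ is a contraction of $X$ over modes outside $S$.

For a node $S$ of a tree $\pi$ with children $S_1,S_2$, let $E_S$ be the range
of $P_{S_1}P_{S_2}P_{S^c}$. For a leaf $S$, let $E_S$ be the range of $P_{S^c}$.
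The \emph{tangent space} is $\Tcal_\pi(X)=\sum_{S\in\pi}E_S$. In network terms,
it is spanned by the tensors obtained by changing the weights at one node of a
minimal representation of $X$. This space is standard \cite{UV13}, and we prove
the two properties we need.

\begin{lemma}\label{lem:tangent}
Let $X$ have $\pi$-rank at most $\rho$, where $\rho\ge1$.
\begin{enumerate}
\item $\Tcal_\pi(X)$ has dimension at most $2j(\rho^3+d\rho)$, and its elements
  have $\pi$-rank at most $2\rho$.
\item For every tensor $V$,
  $\dist(V,\Tcal_\pi(X))^2\le\sum_{S}\norm{(I-P_S)(I-P_{S^c})V}^2$, where $S$
  ranges over the non-root nodes of $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $E_S$ has dimension at most $\rho^3$ or $d\rho$. Fix a non-root node $S'$.
For any node $S$, either $S'$ lies in a child of $S$ or in $S^c$, or else
$S'\supseteq S$. In the first case $E_S$ lies in the range of $P_{S'}$, and in
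the second it lies in the range of $P_{S'^c}$. Tensors in either range have rank
at most $\rho$ across $S'$. This proves item 1.

For item 2, order the nodes so that children precede parents, and let $\Pi_S$ be
the product of the $P_{S'}$ over nodes $S'$ preceding $S$. Any two nodes are
nested or disjoint, so these projections commute, and
\begin{equation}\label{eq:telescope}
I=\Pi_{[j]}+\sum_{S\ne[j]}\Pi_S(I-P_S)
\end{equation}
is a sum of mutually orthogonal projections. The range of $\Pi_{[j]}$ lies in
$E_{[j]}$. Each node preceding $S$ is contained in $S$ or in $S^c$, so $P_{S^c}$
commutes with $\Pi_S$ and with $P_S$. Hence $\Pi_S(I-P_S)P_{S^c}V\in E_S$.
Subtracting these tensors and $\Pi_{[j]}V$ from $V$ leaves the orthogonal sum
$\sum_{S\neq[j]}\Pi_S(I-P_S)(I-P_{S^c})V$.
\end{proof}

For a forest $X$, let $\Tcal(X)$ be the linear space of forests $Y$ with
$Y_\pi\in\Tcal_\pi(X_\pi)$ for all $\pi$. The candidates for the next layer are
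products of tangent tensors with linear functions. Ideally, we would run ridge
regression on them and obtain
\begin{equation}\label{eq:ridge}
T^\circ=\bar Z,\qquad Z=\arg\min_{Z\in\Tcal(X)\otimes\reals^d}\ \norm{T_{j+1}-\bar Z}^2+\lambda\norm{Z}^2 .
\end{equation}
The next lemma, proved in Subsection~\ref{sec:efficient}, says that both steps
can be carried out accurately.

\begin{lemma}\label{lem:sub}
There are an integer $K=u_0^{-\Ocal(1)}$ and two randomized procedures with the
following properties, for tensors of order at most $\Delta$ and $\lambda\in[u_0,1]$.
\begin{enumerate}
\item $\mathtt{Prune}(G,s,\lambda)$ takes a polynomial network computing a tensor
  $G$ with $\norm{G}\le1/u_0$. It returns $X\in\Ccal_{Ks}$ with
  $\norm{X}\le\lambda^{-1/2}$ and $\E(J(G,X)-J^*)_+\le u_0$, where $J^*$ is the
  minimum of $J(G,\cdot)$ over forests in $\Ccal_s$ of norm at most $\lambda^{-1/2}$.
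\item $\mathtt{Grow}(X,\lambda)$ takes a forest $X$ and draws fresh examples. It
  returns a polynomial network computing a tensor $\hat T$ with
  $\norm{\hat T}\le1/u_0$ and $\rms\norm{\hat T-T^\circ}\le u_0$.
\end{enumerate}
Forests are given in hierarchical Tucker form. Both procedures run in time
polynomial in $d$, $1/u_0$, the ranks involved and the size of the input.
\end{lemma}

\paragraph{Constructing the Output Layer.}
Let $X^1,\ldots,X^\Delta$ be the pruned forests, and put $H_0=\hat T_0$ and
$H_j=\bar X^j$. They define the polynomial
\begin{equation}\label{eq:output}
p_H(\bx)=\sum_{j=0}^\Delta\frac{\inner{H_j,\He_j(\bx-\bmu)}}{\sqrt{j!}}
=\E_{\bw}\sum_{j=0}^\Delta\frac{\mathrm{Re}\,H_j(\bx-\bmu+\mathrm{i}\bw,\ldots,\bx-\bmu+\mathrm{i}\bw)}{\sqrt{j!}} .
\end{equation}
The output $p$ replaces $\E_{\bw}$ by an average over $n^8$ draws, made once.
Writing complex products in real arithmetic turns $p$ into a polynomial network.
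Figure~\ref{fig:alg} summarizes the algorithm.

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
\begin{tabbing}
\quad\=\quad\=\kill
Set $r_j:=r\,(5K)^{n(\Delta+1-j)}$ for $j=1,\ldots,\Delta+1$\\
Compute $\hat T_0$ and $\hat T_1$\\
\textbf{For} $j=1,\ldots,\Delta$\\
\>Draw $t$ uniformly from $\{0,\ldots,n-1\}$, and set $s:=r_{j+1}(5K)^t$\\
\>$X^j:=\mathtt{Prune}(\hat T_j,s,\lambda_j)$\\
\>\textbf{If} $j<\Delta$, set $\hat T_{j+1}:=\mathtt{Grow}(X^j,\lambda_j)$\\
\textbf{Return} the network $p$ built from $\hat T_0,X^1,\ldots,X^\Delta$
\end{tabbing}
\end{minipage}}
\end{center}
\caption{The Tangent Learner.}\label{fig:alg}
\end{figure}

\begin{remark}[Origin of the ingredients]
Alternating between multiplication by linear functions and pruning is the scheme
of the Basis Learner \cite{LSS13}. That a random bias exposes high-degree terms
through lower-degree ones is the idea of \cite{KST09}. Projecting a derivative on
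a tangent space is the idea of dynamical low-rank approximation \cite{KL07}. The
random choice of rank is an energy increment argument, as in regularity lemmas
\cite{LS07}. The spectral sweep inside $\mathtt{Prune}$ follows
\cite{Gra10,BBK25}, and compression in a norm like $\norm{\cdot}_{[r]}$ is
studied in \cite{CC26}. Compressed Hermite tensors were used for positive
one-hidden-layer networks in \cite{Zhe26}.
\end{remark}

\subsection{Analysis}

\begin{theorem}\label{thm:generic}
For every label rule with $|y|\le1$, the algorithm in Figure~\ref{fig:alg}
satisfies the following. Expectations are over $\bmu$, the examples and the
algorithm's random choices.
\begin{enumerate}
\item\label{i:time} Its running time, its sample size and the size of $p$ are at most
  $(dr)^{\Ocal(1)}\exp\big((2B/(\sigma\epsilon))^{2^{\Ocal(\Delta)}}\big)$.
\item\label{i:inv} For $j=1,\ldots,\Delta$, we have $\rms\norm{T_j-\hat T_j}_{[r_j]}\le u_{j-1}$.
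\item\label{i:err} $\E\big(\err_{\bmu}(p)-\inf_f\err_{\bmu}(f)\big)_+\le3\epsilon$,
  where $f$ ranges over the functions that are $(\Delta,r,B,\epsilon)$-simple at $\bmu$.
\end{enumerate}
\end{theorem}

To prove item \ref{i:inv} we compare imaginary runs of the algorithm at nearby
means. Their tangent spaces need not be close, since small singular values make
column spaces unstable. However, the difference of two matrices always vanishes
once we project out the column space of one and the row space of the other. The
following lemma passes from such mixed pairs to matched pairs, with no dependence
on the dimension.

\begin{lemma}\label{lem:pairs}
Let $Q_a,Q'_a$ $(0\le a<k)$ be orthogonal projections such that every $Q_a$
commutes with every $Q'_b$. For every vector $V$ and every $\eta>0$,
\[
\avg_a\norm{Q_aQ'_aV}^2\le6\eta\norm{V}^2+\frac3{\eta^2}\avg_{a,b}\norm{Q_aQ'_bV}^2 .
\]
\end{lemma}
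\begin{proof}
Let $A=\avg_aQ_a$ and $A'=\avg_aQ'_a$. These are commuting positive semidefinite
operators. Let $E,E'$ be their spectral projections onto eigenvalues above
$\eta$, and write $V=V_1+V_2+V_3$ with
\[
V_1=(I-E)V,\qquad V_2=(I-E')EV,\qquad V_3=E'EV.
\]
Then $\avg_a\norm{Q_aQ'_aV_1}^2\le\avg_a\norm{Q_aV_1}^2=\inner{AV_1,V_1}\le\eta\norm{V}^2$.
The same bound holds for $V_2$, using $A'$. Finally,
$\eta^2\norm{V_3}^2\le\inner{AA'V,V}=\avg_{a,b}\norm{Q_aQ'_bV}^2$. Combining the
three bounds costs a factor of $3$.
\end{proof}

The nearby means lie on a curve that preserves the distribution of $\bmu$.

\begin{lemma}\label{lem:curve}
Let $\bg,\bg'$ be independent standard Gaussian vectors, and put
\[
\bmu(\theta)=\sigma(\bg\cos\theta+\bg'\sin\theta),\qquad
\bnu(\theta)=-\bg\sin\theta+\bg'\cos\theta,\qquad T(\theta)=T^F_j(\bmu(\theta)).
\]
For every $\theta$, the pair $(\bmu(\theta),\bnu(\theta))$ has the law of $(\sigma\bg,\bg')$, and
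\[
T'(\theta)=\sigma\sqrt{j+1}\,T^F_{j+1}(\bmu(\theta))[\bnu(\theta)],\qquad
\rms\norm{T'(\theta)}\le\sigma\sqrt{j+1},\qquad\rms\norm{T''(\theta)}\le2(j+2).
\]
\end{lemma}
\begin{proof}
All claims but the last follow from rotation invariance and Eq.~(\ref{eq:deriv}).
For the last, we may take $\theta=0$. If $\psi(\bg)$ is an entry of
$T^F_j(\sigma\bg)$, the corresponding entry of $T''(0)$ is
$\nabla^2\psi(\bg)[\bg',\bg']-\inner{\bg,\nabla\psi(\bg)}$. Given $\bg$, it has
variance $2\norm{\nabla^2\psi}^2$, and its mean is the Ornstein--Uhlenbeck
generator applied to $\psi$. This mean has second moment
$\E\norm{\nabla^2\psi}^2+\E\norm{\nabla\psi}^2$. Summing over the entries and
using Eq.~(\ref{eq:deriv}) gives
$\E\norm{T''(0)}^2\le3(j+1)(j+2)+(j+1)\le4(j+2)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For item \ref{i:time}, every pruned forest has rank at most $r_1=r(5K)^{n\Delta}$,
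and $1/u_0\le(2B/(\sigma\epsilon))^{2^{\Ocal(\Delta)}}$. The size of $\hat T_{j+1}$
is polynomial in $d$, $1/u_0$ and the rank of $X^j$, so sizes do not compound
across iterations. The bound follows from Lemma~\ref{lem:sub}.

We prove item \ref{i:inv} by induction. The case $j=1$ was noted above. Assume it
holds for $j$, and write $u=u_j$, $\lambda=u^4$, $X=X^j$ and $\rho=Ks$. Thus
$X\in\Ccal_\rho$ and $r_{j+1}\le\rho\le r_j$. We will use
$u\le\sigma/(200N\Delta^2)$ and $u_0\le u^{130}$ without further comment.

\medskip\noindent\emph{Step 1: $X$ is nearly optimal among forests of five times its rank.}
Let $J_q\in[0,1]$ be the minimum of $J(T_j,\cdot)$ over $\Ccal_q$. It is
nonincreasing in $q$, and is attained at a forest of norm at most
$\lambda^{-1/2}$. The functions $J(T_j,Y)$ and $J(\hat T_j,Y)$ differ by
$2\inner{\hat T_j-T_j,\bar Y}$ plus a term independent of $Y$. Hence, with $J^*$
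as in Lemma~\ref{lem:sub},
\[
J(T_j,X)\le J_s+\big(J(\hat T_j,X)-J^*\big)+4\sqrt{N/\lambda}\,\norm{T_j-\hat T_j}_{[r_j]} .
\]
We have $s=r_{j+1}(5K)^t$ and $5\rho=r_{j+1}(5K)^{t+1}$, and $t$ is independent of
$\bmu$. So the differences $J_s-J_{5\rho}$ telescope over $t$, and have mean at
most $1/n$. The gap $\Gamma_j=J(T_j,X)-J_{5\rho}\ge0$ therefore satisfies
\begin{equation}\label{eq:gap}
\E\Gamma_j\le1/n+u_0+4\sqrt N\,u^{128}\le u^{124}.
\end{equation}
This step also applies when $j=\Delta$. In Steps 2--4 we assume $j<\Delta$.

We restate Eq.~(\ref{eq:gap}) in a linear form. For forests, put
$\inner{Y,Y'}_\lambda=\inner{\bar Y,\bar Y'}+\lambda\inner{Y,Y'}$. The associated
norm satisfies $\lambda\norm{Y}^2\le\norm{Y}_\lambda^2\le2N\norm{Y}^2$. For a
tensor $V$ and a forest $Z$, define the \emph{defect}
\[
\defect(V,Z)=\sup\big\{|\inner{V,\bar Y}-\inner{Z,Y}_\lambda|:\ Y\in\Ccal_{4\rho},\ \norm{Y}_\lambda\le1\big\}.
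\]
This is a seminorm in the pair $(V,Z)$, and
\begin{equation}\label{eq:def}
\defect(V,Z)\le\norm{V}+\norm{Z}_\lambda,\qquad\qquad
\norm{Z}_\lambda\le\norm{V}+\defect(V,Z)\quad\text{if }Z\in\Ccal_{4\rho}.
\end{equation}
The second inequality follows by taking $Y$ proportional to $Z$. If
$Y\in\Ccal_{4\rho}$ and $\norm{Y}_\lambda=1$, then $X+\alpha Y\in\Ccal_{5\rho}$ for
every real $\alpha$, so
\[
-\Gamma_j\le J(T_j,X+\alpha Y)-J(T_j,X)=\alpha^2-2\alpha\big(\inner{T_j,\bar Y}-\inner{X,Y}_\lambda\big).
\]
Minimizing over $\alpha$ gives $\defect(T_j,X)^2\le\Gamma_j$. Thus
\begin{equation}\label{eq:small}
\rms\defect(T_j,X)\le u^{62}.
\end{equation}

\medskip\noindent\emph{Step 2: along the curve, $X$ is nearly affine.}
Let $k=\lceil u^{-30}\rceil$, and $\theta_a=au^{46}$ for $0\le a<k$. All these
angles lie in $[0,u^{16}]$. Draw the curve of Lemma~\ref{lem:curve} and,
independently, one value of $t$. For each $a$, let $X_a$ be the forest produced
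in iteration $j$ when the mean is $\bmu(\theta_a)$, using this $t$ in iteration
$j$ and fresh randomness for everything else. Each triple
$(\bmu(\theta_a),t,X_a)$ is distributed as in the real run, and is independent of
$\bnu(\theta_a)$. All the runs share the same $\rho$, and hence the same seminorm.

For $a\ne b$, define
\[
T_{ab}=\frac{T(\theta_a)-T(\theta_b)}{\theta_a-\theta_b},\qquad
X_{ab}=\frac{X_a-X_b}{\theta_a-\theta_b},\qquad V_a=T'(\theta_a),\qquad \Xi=X_{10}.
\]
By Eq.~(\ref{eq:small}), $\rms\defect(T_{ab},X_{ab})\le2u^{16}$. Each $T_{ab}$ and
each $V_a$ is an average of values of $T'$ on $[0,u^{16}]$. By
Lemma~\ref{lem:curve}, each has rms norm at most $\sqrt\Delta$, and any two are
within rms distance $2(\Delta+1)u^{16}$. Since $\Xi$ and $X_{ab}-\Xi$ belong to
$\Ccal_{4\rho}$, Eq.~(\ref{eq:def}) gives
\begin{equation}\label{eq:affine}
\rms\norm{X_{ab}-\Xi}_\lambda\le u^{15},\qquad
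\rms\norm{\Xi}_\lambda\le2\sqrt\Delta,\qquad
\rms\defect(V_a,\Xi)\le u^{15}.
\end{equation}
In particular, $\E\norm{X_{ab}-\Xi}^2\le u^{26}$ and $\E\norm{\Xi}^2\le4\Delta u^{-4}$.

\medskip\noindent\emph{Step 3: the slope $\Xi$ is nearly tangent.}
Fix a tree $\pi$ and a non-root node $S$. Put $Q_a=I-P_S(X_{a,\pi})$ and
$Q'_a=I-P_{S^c}(X_{a,\pi})$. The two families act on disjoint modes, so they
commute with each other. Since $Q_aX_{a,\pi}=0$ and $Q'_bX_{b,\pi}=0$, we have
$Q_aQ'_bX_{ab,\pi}=0$. Hence $\norm{Q_aQ'_b\Xi_\pi}\le\norm{X_{ab,\pi}-\Xi_\pi}$
for $a\ne b$. The pairs with $a=b$ form a fraction $1/k\le u^{30}$ of all pairs.
Lemma~\ref{lem:pairs} with $\eta=u^{10}$ now yields
\[
\avg_a\norm{Q_aQ'_a\Xi_\pi}^2\le9u^{10}\norm{\Xi_\pi}^2+3u^{-20}\avg_{a\ne b}\norm{X_{ab,\pi}-\Xi_\pi}^2 .
\]
Sum over $S$ and $\pi$, take expectations, and apply Lemma~\ref{lem:tangent}:
\[
\avg_a\E\dist(\Xi,\Tcal(X_a))^2\le2\Delta(36\Delta+3)u^6\le78\Delta^2u^6 .
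\]
Fix a deterministic index $a$ whose term is at most this average, and let $\Xi'$
be the orthogonal projection of $\Xi$ on $\Tcal(X_a)$. Then
$\E\norm{\Xi-\Xi'}_\lambda^2\le156N\Delta^2u^6\le u^5$. By
Eqs.~(\ref{eq:def}) and (\ref{eq:affine}),
\begin{equation}\label{eq:tan}
\rms\defect(V_a,\Xi')\le2u^{5/2}.
\end{equation}

\medskip\noindent\emph{Step 4: ridge regression does as well as $\Xi'$.}
Let $Z_a$ minimize $J(V_a,\cdot)$ over $\Tcal(X_a)$. It is characterized by
\begin{equation}\label{eq:normal}
\inner{Z_a,Y}_\lambda=\inner{V_a,\bar Y}\qquad\text{for all }Y\in\Tcal(X_a).
\end{equation}
Taking $Y=Z_a$ shows that $\norm{Z_a}_\lambda\le\norm{V_a}$. The forest
$Y=Z_a-\Xi'$ lies in $\Tcal(X_a)\subseteq\Ccal_{2\rho}$, and satisfies
$\norm{Y}_\lambda^2=\inner{V_a,\bar Y}-\inner{\Xi',Y}_\lambda$. Thus
$\norm{Z_a-\Xi'}_\lambda\le\defect(V_a,\Xi')$, and so
$\defect(V_a,Z_a)\le2\defect(V_a,\Xi')$.

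Now let $Y$ be a unit tensor of $\pi$-rank at most $r_{j+1}$, viewed as a forest
with one nonzero component. Then $\norm{Y}_\lambda\le\sqrt2$, and
\[
\inner{V_a-\bar Z_a,Y}\le\sqrt2\defect(V_a,Z_a)+\lambda\norm{Z_a}
\le3\defect(V_a,\Xi')+u^2\norm{V_a}.
\]
Let $R=T_{j+1}-T^\circ$ be the residual of Eq.~(\ref{eq:ridge}) in run $a$, and let
$\bnu=\bnu(\theta_a)$. Contracting the normal equations of Eq.~(\ref{eq:ridge})
with $\sigma\sqrt{j+1}\,\bnu$ gives Eq.~(\ref{eq:normal}). Hence
$V_a-\bar Z_a=\sigma\sqrt{j+1}\,R[\bnu]$. By Eq.~(\ref{eq:tan}) and Lemma~\ref{lem:curve},
\[
\rms\norm{R[\bnu]}_{[r_{j+1}]}\le6u^{5/2}/\sigma+u^2\le u/2 .
\]
It remains to remove the contraction. Let $Y$ be a unit tensor of order $j+1$ with
rank at most $r_{j+1}$ on some tree. Then $Y[\bnu]$ has rank at most $r_{j+1}$ on
the tree obtained by deleting the leaf $j+1$. Also
$\E_{\bnu}\norm{Y[\bnu]}^2=1$, and $\bnu$ is independent of $R$. Therefore
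\[
\inner{R,Y}=\E_{\bnu}\inner{R[\bnu],Y[\bnu]}\le\big(\E_{\bnu}\norm{R[\bnu]}^2_{[r_{j+1}]}\big)^{1/2}.
\]
So $\rms\norm{R}_{[r_{j+1}]}\le u/2$. The same holds in the real run, which has the
same distribution. Adding the error $u_0\le u/2$ of $\mathtt{Grow}$ completes the induction.

\medskip
For item \ref{i:err}, condition on $\bmu$, and for any tensors $H=(H_0,\ldots,H_\Delta)$ put
\[
\Phi(H)^2=\E(y-F(\bx))^2+\sum_{j\le\Delta}\norm{T_j-H_j}^2+\sum_{j>\Delta}\norm{T_j}^2 .
\]
The Hermite tensors of $p_H$ are the symmetrizations of the $H_j$, so
$\err_{\bmu}(p_H)\le\Phi(H)$. Let $f$ be simple, and put
$H^*=(T_0,\bar X^{*1},\ldots,\bar X^{*\Delta})$. By Parseval's identity and the
triangle inequality, $\Phi(H^*)\le\err_{\bmu}(f)+\epsilon$. Since $r\le5\rho$ in
every iteration,
\[
\norm{T_j-\bar X^j}^2\le J(T_j,X^j)\le\norm{T_j-\bar X^{*j}}^2+\lambda_jB^2+\Gamma_j .
\]
For the algorithm's $H$, we conclude that
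$\err_{\bmu}(p_H)\le\err_{\bmu}(f)+\epsilon+\sqrt\zeta$, where
\[
\zeta=(T_0-\hat T_0)^2+\sum_{j=1}^\Delta(\lambda_jB^2+\Gamma_j).
\]
The variable $\zeta$ does not depend on $f$, and $\E\zeta\le\epsilon^2$ by Eq.~(\ref{eq:gap}).

Finally, monomials in a complex Gaussian vector are orthogonal. This gives, for
every tensor $Y$ of order $j$,
\begin{equation}\label{eq:complex}
\E|Y(\bz+\mathrm{i}\bw,\ldots,\bz+\mathrm{i}\bw)|^2\le2^jj!\norm{Y}^2 .
\end{equation}
As $\norm{H_j}\le n$, the sum under the expectation in Eq.~(\ref{eq:output}) has
rms at most $(\Delta+1)2^{\Delta/2}n\le n^3$. Averaging $n^8$ draws gives
$\rms(p(\bx)-p_H(\bx))\le1/n\le\epsilon$.
\end{proof}

\subsection{Making the Algorithm Efficient}\label{sec:efficient}

We now prove Lemma~\ref{lem:sub}. Our tensors have $d^j$ entries and live on
different trees, so we compute their inner products by sampling. For independent
standard Gaussian vectors $\bv=(\bv_1,\ldots,\bv_j)$ we have
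$\inner{Y,Y'}=\E[Y(\bv)Y'(\bv)]$. By H\"older's inequality and hypercontractivity,
a product of at most four multilinear forms in Gaussian vectors has rms at most
$2^{\Ocal(\Delta)}$ times the product of their norms. Note that $2^\Delta\le N\le1/u_0$.

By Chebyshev's inequality and a union bound, polynomially many samples make all
the estimates below accurate to any prescribed inverse polynomial, except with
any prescribed inverse polynomial probability. The outputs obey their rank and
norm bounds in all cases. So the failure event contributes as little as we wish
to the expectations in the lemma, and we may assume that it does not occur.

\paragraph{Finding one useful tree tensor.}
Let $D$ be a tensor that we can evaluate, with $\norm{D}\le M$. Fix a tree $\pi$
and an integer $s'$. We build subspaces $U_S\subseteq\Hcal_S$ of dimension at
most $s'$, from the leaves upward. Let $U_S^+=\reals^d$ at a leaf, and
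$U_S^+=U_{S_1}\otimes U_{S_2}$ at a node with children $S_1,S_2$.

At a non-root node, let $C$ be the compression of $D_{(S)}D_{(S)}^\top$ to
$U_S^+$. Its entry at two orthonormal basis tensors $q,q'$ is
$\E[D(\bv,\bw)q(\bv)D(\bv',\bw)q'(\bv')]$, where the independent Gaussian tuples
$\bv,\bv'$ fill the modes in $S$ and $\bw$ fills the others. Estimate $C$ by a
symmetric matrix, within $M^2/s'$ in spectral norm. Let $U_S$ be spanned by the top
$s'$ eigenvectors of the estimate, or by all of them if there are fewer. Since
$\mathrm{tr}\,C\le M^2$, Weyl's inequality shows that $C$ is at most $3M^2/s'$ on the
orthogonal complement of $U_S$ in $U_S^+$.

Let $\Pi$ project onto $U^+_{[j]}$, whose elements have $\pi$-rank at most $s'$.
Apply Eq.~(\ref{eq:telescope}) with $P_S$ now the projection onto
$U_S\otimes\Hcal_{S^c}$. The operator $\Pi_S$ projects the modes in $S$ onto
$U_S^+$ and applies some projection to the remaining modes. Hence the matrix of
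$\Pi_S(I-P_S)D$ across $S$ has spectral norm at most $M\sqrt{3/s'}$. A unit tensor
$Y$ of $\pi$-rank at most $s$ has $\norm{Y_{(S)}}_*\le\sqrt s$, so
\begin{equation}\label{eq:sweep}
|\inner{D-\Pi D,Y}|\le2\Delta M\sqrt{3s/s'} .
\end{equation}

\paragraph{The procedure \texttt{Prune}.}
We use the Frank--Wolfe method \cite{Jag13}. Put $\beta=\lambda^{-1/2}$ and
$\alpha=u_0/(8\beta)$, and start from $X=0$. At each step, the gradient of
$J(G,\cdot)$ is $-2D$, where $D$ is the forest with
$D_\pi=G-\bar X-\lambda X_\pi$. Each $D_\pi$ has norm at most $M=3/u_0$.

Apply the construction above to every $D_\pi$, with $s'=K's$. By
Eq.~(\ref{eq:sweep}), a suitable $K'=u_0^{-\Ocal(1)}$ ensures that
$\inner{D,Y^*}\le\norm{\Pi D}+\alpha/2$ for all $Y^*\in\Ccal_s$ with
$\norm{Y^*}\le1$. Estimate the forest $\Pi D$ within $\alpha/4$, through its
coordinates in the bases just built, and normalize the estimate unless it is zero.
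This gives $Y\in\Ccal_{K's}$ with $\norm{Y}\le1$ and
$\inner{D,Y}\ge\inner{D,Y^*}-\alpha$ for all such $Y^*$.

In step $i=0,1,\ldots$, replace $X$ by $(1-\eta_i)X+\eta_i\beta Y$, where
$\eta_i=2/(i+2)$. This keeps $\norm{X}\le\beta$. By convexity, the excess
$e_i=J(G,X)-J^*$ before step $i$ satisfies
\[
e_{i+1}\le(1-\eta_i)e_i+2\eta_i\beta\alpha+8N\beta^2\eta_i^2 .
\]
Induction gives $e_i\le2\beta\alpha+32N\beta^2/(i+2)$ for $i\ge1$. After
$i=u_0^{-\Ocal(1)}$ steps this is at most $u_0/2$, and $X\in\Ccal_{iK's}$. This
proves item 1 of Lemma~\ref{lem:sub}.

\paragraph{The procedure \texttt{Grow}.}
For each $\pi$, orthonormalize the union of the product bases of the spaces $E_S$.
This needs only inner products on a single tree, and gives an orthonormal basis of
$\Tcal_\pi(X_\pi)$. Tensor these bases with the standard basis of $\reals^d$, and
list the results over all $\pi$ as $Y_1,Y_2,\ldots$. The solution of
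Eq.~(\ref{eq:ridge}) has coefficient vector $(Q+\lambda I)^{-1}\bq$, where
$Q_{ab}=\inner{Y_a,Y_b}$ and
\[
q_a=\inner{T_{j+1},Y_a}=\E\big[y\cdot\mathrm{Re}\,Y_a(\bx-\bmu+\mathrm{i}\bw,\ldots,\bx-\bmu+\mathrm{i}\bw)\big]/\sqrt{(j+1)!}\,.
\]
By Eq.~(\ref{eq:complex}), one example estimates $q_a$ with variance at most
$2^{j+1}$. Since $\norm{(Q+\lambda I)^{-1}}_\op\le1/\lambda$, inverse polynomial
accuracy in $Q$ and $\bq$ gives the coefficients within $u_0/(2\sqrt N)$. The true
coefficient vector has norm at most $\lambda^{-1/2}$, and we project the estimate
onto that ball. The resulting combination $\hat T$ of the $Y_a$ has norm at most
$\sqrt{N/\lambda}\le1/u_0$, and is within $u_0/2$ of $T^\circ$. This proves item 2. \qed

\section{Competing with Deep Networks}\label{sec:deep}

\subsection{Smooth Activations}

The chain rule writes each derivative of a network as a sum over trees. The ranks
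that appear depend on the width, but the nuclear norms can be bounded without it.

\begin{proposition}\label{prop:simple}
Let $\epsilon\in(0,1)$, and put
\[
\Lambda=(2cW)^L,\quad \ell=\lceil\log_2(2W/\epsilon)\rceil,\quad
\Delta=\lceil8\ell^2\Lambda^2\rceil,\quad B=W\Delta!\,\Lambda^\Delta,\quad
r=\lceil8\Delta^3B^2/\epsilon^2\rceil\,d .
\]
Every $f\in\Fcal(L,W,c)$ is $(\Delta,r,B,\epsilon)$-simple at every $\bmu$.
\end{proposition}
\begin{proof}
Define the norms
\[
\norm{X}_\pi=\max\Big\{\norm{X},\ \max_{S\in\pi}\norm{X_{(S)}}_*/\sqrt d\Big\},\qquad
\norm{T}_{\mathrm{tree}}=\min\Big\{\sum_\pi\norm{X_\pi}_\pi:\sum_\pi X_\pi=T\Big\}.
\]
We first show that for all $\bx$ and $j\ge1$,
\begin{equation}\label{eq:treenorm}
\norm{\nabla^jf(\bx)}_{\mathrm{tree}}\le Wj!\,\Lambda^j .
\end{equation}

Let $A$ be a set of modes. Call a linear map $Y:\reals^m\to\Hcal_A$
\emph{$\beta$-elementary} if there is a tree $\pi$ on $A$ such that, for each
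$S\in\pi$, we can write $Y=(Y_S\otimes I)Z_S$ with
\[
Z_S:\reals^m\to\reals^{m_S}\otimes\Hcal_{A\setminus S},\quad\norm{Z_S}_\op\le1,\qquad
Y_S:\reals^{m_S}\to\Hcal_S,\quad\norm{Y_S}_\op\le\beta,\quad\norm{Y_S}\le\beta\sqrt d .
\]
Taking $S=A$ shows that $\norm{Y}_\op\le\beta$ and $\norm{Y}\le\beta\sqrt d$. We need four properties.
\begin{enumerate}
\item The identity on $\reals^d$ is $1$-elementary.
\item If $Y$ is $\beta$-elementary and $M$ is a matrix, then $YM$ is $\beta\norm{M}_\op$-elementary.
\item If $Y,Y'$ are $\beta$- and $\beta'$-elementary on disjoint sets of modes, then
  $Y\odot Y':\be_i\mapsto Y\be_i\otimes Y'\be_i$ is $\beta\beta'$-elementary.
\item If $m=1$, the tensor $Y(1)$ satisfies $\norm{Y(1)}_\pi\le\beta$.
\end{enumerate}
The first two are immediate. For the third, join the two trees under a new root.
We have $Y\odot Y'=(Y\otimes Y')\iota$, where $\iota:\be_i\mapsto\be_i\otimes\be_i$
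is an isometry. At a node $S$ of the first tree, use the factors $\beta'Y_S$ and
$(Z_S\otimes Y'/\beta')\iota$, and argue symmetrically for the second tree. At the
root, use $Y\odot Y'$ itself. Its spectral norm is at most $\beta\beta'$, and
$\sum_i\norm{Y\be_i}^2\norm{Y'\be_i}^2\le d\beta^2\beta'^2$. For the fourth
property, the matrix of $Y(1)$ across $S$ is a product of two matrices whose
Euclidean norms are at most $\beta\sqrt d$ and $1$. So its nuclear norm is at most
$\beta\sqrt d$.

Let $D_A^l$ be the map sending $\be_i$ to $\nabla^{|A|}n^l_i(\bx)$, placed in the
modes $A$. By the Fa\`a di Bruno formula,
\[
D^l_A=\sum_{\{A_1,\ldots,A_k\}}\big(D^{l-1}_{A_1}W_l^\top\odot\cdots\odot D^{l-1}_{A_k}W_l^\top\big)\,\mathrm{diag}(\phi_l^{(k)}),
\]
where the sum is over all partitions of $A$, and $\phi_l^{(k)}$ is evaluated at the
pre-activations. So $D_A^l$ is a sum of elementary maps whose parameters add up to at
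most $\beta_l(|A|)$, where $\beta_0(1)=1$, $\beta_0(j)=0$ for $j>1$, and
\[
\beta_l(|A|)=\sum_{\{A_1,\ldots,A_k\}}k!\,(cW)^k\prod_{a=1}^k\beta_{l-1}(|A_a|).
\]
For $G_l(t)=\sum_{j\ge1}\beta_l(j)t^j/j!$, this reads $G_0(t)=t$ and
$G_l=\sum_{k\ge1}(cWG_{l-1})^k$. Thus $G_l\le2cWG_{l-1}$ whenever
$cWG_{l-1}\le1/2$. By induction, $G_l(1/\Lambda)\le(2cW)^{l-L}$ for $l\le L$, and so
$\beta_L(j)\le j!\Lambda^j$. Applying $D^L_{[j]}$ to $\ba$ proves Eq.~(\ref{eq:treenorm}).

By Eq.~(\ref{eq:deriv}) and convexity, $\norm{T_j^f(\bmu)}_{\mathrm{tree}}\le B$ for
$1\le j\le\Delta$. Take an optimal decomposition $\sum_\pi X_\pi$, and truncate each
term as in \cite{Gra10}. For a non-root node $S$, let $\tilde P_S$ project onto the
top $r$ left singular vectors of $(X_\pi)_{(S)}$. Then
\[
\norm{(I-\tilde P_S)X_\pi}\le\norm{(X_\pi)_{(S)}}_*/\sqrt r\le\sqrt{d/r}\,\norm{X_\pi}_\pi .
\]
Apply all the $\tilde P_S$ to $X_\pi$, parents before children, and call the result
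$X^{*j}_\pi$. Each projection applied after $\tilde P_S$ acts within $S$ or within
$S^c$, so $X^{*j}_\pi$ has $\pi$-rank at most $r$. The errors add at most linearly.
Hence $\norm{X^{*j}}\le B$ and $\norm{T^f_j-\bar X^{*j}}\le2\Delta B\sqrt{d/r}$. The
first sum in Definition~\ref{def:simple} is thus at most $\epsilon^2/2$.

For the second sum, we use
\[
\sum_{j\ge\ell}\frac{j!}{(j-\ell)!}\norm{T_j^f}^2=\E\norm{\nabla^\ell f}^2\le(W\ell!\,\Lambda^\ell)^2 .
\]
For $j>\Delta\ge2\ell$ the weight is at least $(\Delta/2)^\ell$. So
$\sum_{j>\Delta}\norm{T^f_j}^2\le W^2(2\ell^2\Lambda^2/\Delta)^\ell\le W^24^{-\ell}\le\epsilon^2/4$.
\end{proof}

\subsection{ReLU Activations}

Consider a network as in Eq.~(\ref{eq:net}), with the same norm bounds and with
activation $\max\{t,0\}$. For $\tau\in(0,1]$, its \emph{$\tau$-perturbation}
$f_{\bxi}$ replaces each $\bb_l$ by $\bb_l+\tau\bxi_l$, where the $\bxi_l$ are
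independent standard Gaussian vectors. Simply smoothing each neuron can change the
output by an amount that grows with the width. We avoid this by correcting the
biases and comparing gradients.

\begin{proposition}\label{prop:relu}
For all $L,W,\tau,\eta$ there is $c=c(L,W,\tau,\eta)$ with the following property.
For every such ReLU network and every $\bmu$, there are networks
$\tilde f_{\bxi}\in\Fcal(L,W,c)$ with
$\E_{\bxi,\bz}(f_{\bxi}(\bmu+\bz)-\tilde f_{\bxi}(\bmu+\bz))^2\le\eta^2$.
\end{proposition}
\begin{proof}
We view all quantities as functions of the standard Gaussian vector $(\bz,\bxi)$,
and take gradients and expectations with respect to it. Let $\bh^l$ and $\bn^l$ be
the pre-activations and outputs in layer $l$ of $f_{\bxi}$. The network
$\tilde f_{\bxi}$ has the same weights and the same terms $\tau\bxi_l$. In layer $l$
it uses the activation $\psi_{\delta_l}$, where $\psi_\delta(t)=\delta\log(1+e^{t/\delta})$
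and $\delta_l\le1$. The deterministic parts of its biases are chosen layer by layer
so that $\E\tilde\bh^l=\E\bh^l$ and $\E\tilde f_{\bxi}=\E f_{\bxi}$.

We have $0\le\psi_\delta'\le1$ and $|\psi_\delta''|\le1/\delta$. Cauchy's estimate gives
$|\psi_\delta^{(k)}|\le k!\delta^{-k}$, so $\tilde f_{\bxi}\in\Fcal(L,W,1/\min_l\delta_l)$.
The Jacobians $\nabla\bh^l$ and $\nabla\tilde\bh^l$ have spectral norm at most $M=(W+1)^L$.

We claim that for every $l\le L$, $\kappa\ge1$ and $\eta>0$, one can choose
$\delta_1,\ldots,\delta_l$, depending only on $l,\kappa,\eta,L,W,\tau$, so that
\begin{equation}\label{eq:claim}
\rms\norm{\bq^\top(\nabla\bn^l-\nabla\tilde\bn^l)}\le\eta
\quad\text{for every vector field $\bq$ with }\E(\norm{\bq}^2+\norm{\nabla\bq}^2)\le\kappa^2 .
\end{equation}
The proposition follows by taking $l=L$ and $\bq=\ba$, and applying Poincar\'e's inequality.

The claim is trivial for $l=0$. For the induction step, write $\delta=\delta_l$. Let
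$D,\tilde D$ be the diagonal matrices of activation derivatives in layer $l$ of the
two networks. Almost surely,
\begin{equation}\label{eq:split}
\bq^\top(\nabla\bn^l-\nabla\tilde\bn^l)=\bq^\top(D-\tilde D)\nabla\bh^l
+(W_l^\top\tilde D\bq)^\top(\nabla\bn^{l-1}-\nabla\tilde\bn^{l-1}).
\end{equation}
The field $W_l^\top\tilde D\bq$ satisfies the hypothesis of Eq.~(\ref{eq:claim}) with
$\kappa'=W\kappa(1+M/\delta)$, whatever $\delta_1,\ldots,\delta_{l-1}$ are. Given
$\delta$, choose these by the induction hypothesis for $\kappa'$ and accuracy
$\min\{\eta/2,\delta\}$. The second term of Eq.~(\ref{eq:split}) then has rms norm at
most $\eta/2$. The same hypothesis for the constant field $W_l^\top\be_i$, together
with Poincar\'e's inequality, gives $\E(h_i^l-\tilde h_i^l)^2\le\delta^2$ for each neuron $i$.

Let $A_i$ be the event that $|h^l_i|\le2\sqrt\delta$ or $|h^l_i-\tilde h^l_i|>\sqrt\delta$.
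The density of $h_i^l$ is at most $1/(\tau\sqrt{2\pi})$, so
$\Pr(A_i)\le\omega:=3\sqrt\delta/\tau$. We take $\delta$ small enough that $\omega<1$.
Outside $A_i$ we have $|D_{ii}-\tilde D_{ii}|\le e^{-1/\sqrt\delta}$. To handle $A_i$,
apply the entropy inequality $\E[q_i^2\chi]\le\mathrm{Ent}(q_i^2)+\E[q_i^2]\log\E e^\chi$
with $\chi=\log(1/\omega)\mathbf{1}_{A_i}$. Since $\E e^\chi\le2$, the logarithmic
Sobolev inequality gives
\[
\E[q_i^2\mathbf{1}_{A_i}]\le2\,\E(q_i^2+\norm{\nabla q_i}^2)/\log(1/\omega).
\]
Summing over $i$, the first term of Eq.~(\ref{eq:split}) has mean squared norm at most
$M^2\kappa^2\big(e^{-2/\sqrt\delta}+2/\log(1/\omega)\big)$. This bound does not involve
$\delta_1,\ldots,\delta_{l-1}$, so we may choose $\delta$ first, making it at most $\eta^2/4$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ for which the following hold. Let
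$\sigma\in(0,1]$ and $\epsilon\in(0,1)$. Assume that the labels are scaled so that
$\E y^4\le1$, where the expectation is over all the randomness, including $\bmu$.
\begin{enumerate}
\item For all $L,W,c$, there is an algorithm that uses at most
  $C(L,W,c,\sigma,\epsilon)\cdot d^{C_0}$ random examples and operations, and for
  every label rule returns a polynomial network $p$ with
  \[
  \E\Big(\err_{\bmu}(p)-\inf_{f\in\Fcal(L,W,c)}\err_{\bmu}(f)\Big)_+\le\epsilon .
  \]
\item For all $L,W,\tau$, there is an algorithm that uses at most
  $C(L,W,\tau,\sigma,\epsilon)\cdot d^{C_0}$ random examples and operations, with the
  following guarantee. Let $f_{\bxi}$ be the $\tau$-perturbation of any depth-$L$ ReLU
  network with norms at most $W$, with $\bxi$ independent of $\bmu$. For every label
  rule, which may depend on $\bxi$, the output $p$ satisfies
  $\E(\err_{\bmu}(p)-\err_{\bmu}(f_{\bxi}))_+\le\epsilon$.
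\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eta=\epsilon/6$, and let $y'$ be $y$ clipped to $[-1/\eta,1/\eta]$. Then
$\E(y-y')^2\le\eta^2\E y^4\le\eta^2$. Run the Tangent Learner on the labels $\eta y'$,
with accuracy $\eta^2$ and the parameters that Proposition~\ref{prop:simple} gives for
this accuracy. Divide its output by $\eta$.

If $f\in\Fcal(L,W,c)$, then $\eta f$ is in the same class. By
Theorem~\ref{thm:generic}, the expected excess error with respect to $y'$ is at most
$3\eta$. Returning to $y$ changes the error of every predictor by at most
$(\E[(y-y')^2\mid\bmu])^{1/2}$, which has mean at most $\eta$. The total is at most
$5\eta$. Since $\Delta$, $B$ and $r/d$ do not depend on $d$, the running time has the
stated form. This proves item 1.

For item 2, use the same algorithm with $c$ from Proposition~\ref{prop:relu}, and
apply Theorem~\ref{thm:generic} conditionally on $\bxi$. The clipping error is bounded
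on average as before. Replacing $\tilde f_{\bxi}$ by $f_{\bxi}$ costs at most $\eta$ more.
\end{proof}

By Markov's inequality, running with accuracy $\epsilon\delta$ gives excess error at
most $\epsilon$ with probability at least $1-\delta$. In particular, if the labels are
computed by a network in the class, then $p$ approximates that network in $L^2(N(\bmu,I))$.

\begin{remark}[Multi-index models]
Let $f$ be a $B$-Lipschitz function that depends on $k$ directions. Then
$\sum_jj\norm{T_j^f}^2\le B^2$, and $T_j^f$ has rank at most $k^j$ on every tree. So $f$
is $(\Delta,k^\Delta,B,\epsilon)$-simple with $\Delta=\lceil B^2/\epsilon^2\rceil$.
Theorem~\ref{thm:generic} thus also learns multi-index models under a random shift,
with arbitrary labels and an absolute exponent of $d$. This addresses the learnability
question left open in \cite{CMM25}, though not by a gradient method and not with their
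nearly linear sample size.
\end{remark}

\section{Relation to Kernel Learning}\label{sec:kernel}

In \cite{LSS13}, choosing polynomial features from the data was proposed as a possible
advantage over polynomial kernels. In our model this advantage can be proved. A kernel
predictor trained on $m$ examples lies in the span of $m$ functions that do not depend
on the labels. A standard dimension argument (see, e.g., \cite{KMS20}) shows that the
random shift does not help such predictors.

\begin{proposition}
Fix $\bmu$, an integer $k\ge1$, and a subspace $\mathcal{V}\subseteq L^2(N(\bmu,I))$ of
dimension $m\le\frac14(d/2k)^k$. Let $f(\bx)=\sin(\inner{\bw,\bx}+b)\in\Fcal(1,1,1)$,
where $\bw$ is uniform on the unit sphere and $b$ is independent and uniform on
$[0,2\pi]$. Then $\E\dist(f,\mathcal{V})^2\ge1/(4e\,k!)$.
\end{proposition}
\begin{proof}
By Eq.~(\ref{eq:deriv}),
$T_k^f=e^{-1/2}\sin(\inner{\bw,\bmu}+b+k\pi/2)\,\bw^{\otimes k}/\sqrt{k!}$. Let $P$ project
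onto $\{T_k^g:g\in\mathcal{V}\}$, and let $\Sigma$ be the second moment matrix of
$\bw^{\otimes k}$. For an independent copy $\bw'$, we have
$\norm{\Sigma}^2=\E\inner{\bw,\bw'}^{2k}\le(2k/d)^k$. Hence
$\inner{P,\Sigma}\le\sqrt m\norm{\Sigma}\le1/2$, and
\[
\E\dist(f,\mathcal{V})^2\ge\E\norm{(I-P)T_k^f}^2=\frac{1-\inner{P,\Sigma}}{2e\,k!}\ge\frac1{4e\,k!}.\qedhere
\]
\end{proof}

So for every $k$ there is a fixed accuracy at which any fixed kernel needs $\Omega_k(d^k)$
examples. At the same accuracy the Tangent Learner runs in time $\Ocal_{k,\sigma}(d^{C_0})$.

\section{Limitations}\label{sec:lim}

For smooth activations, our bound on $C$ is triply exponential in
$\Delta=\Ocal((2cW)^{2L}\log^2(2W/\epsilon))$. For ReLU networks it is larger still. The
theorem is therefore meaningful when the depth, the norms, the accuracy and the
perturbation sizes are fixed, while the dimension and the width grow. In particular,
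the perturbation has constant size in each coordinate, and inverse polynomial
perturbations are not covered.

We do not know how far $C$ can be reduced, or whether ReLU networks can be handled
without perturbing their biases. We also do not know whether gradient descent on a
standard architecture achieves a similar guarantee.

\end{document}
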